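# Node-wise Zero-sum Noise Can Protect Regular Consensus Networks Only up to Degree Θ(log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secure consensus-based data aggregation (SCDA) algorithm computes an exact average while each node masks its messages with noise that sums to zero over time. A node is usually considered protected if it has a neighbor whom the attacker cannot hear. We determine how dense a network can be before this protection disappears.

Assume fixed weights known to the attacker, and uncorrelated data with a common mean and variance at most $s^2$. On every connected $d$-regular network with $n$ nodes and Metropolis weights, a node can estimate a neighbor's datum with root-mean-square error $O(s\sqrt{(\ln d+\ln\ln n)/d})$, on average over neighbor pairs. This holds for every such noise, however large. The average disclosure probability therefore tends to one when $d/\ln\ln n\to\infty$.

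This order is optimal. We construct regular networks of degree $\Omega(\ln\ln n)$ on which SCDA, with sufficiently large noise, protects Gaussian data for almost all neighbor pairs. On well-connected regular networks, an attack needs no knowledge of the topology, which disproves the disclosure formula stated for SCDA.

## I. Introduction

Average consensus lets an ad hoc network aggregate data without a trusted center. To hide its initial state, a node can perturb its messages and cancel the perturbations later. This idea underlies the protocols of Manitara and Hadjicostis [2] and Mo and Murray [3], and the SCDA algorithm of He, Cai, Cheng, Pan and Shi [1].

The paper [1] introduced $(\epsilon,\sigma)$-data-privacy, which bounds by $\sigma$ the probability that a neighbor estimates an initial state to within $\epsilon$. Its privacy theorem states that $\sigma$ is determined by the first noise sample whenever the target has a neighbor unheard by the attacker. If so, one could add logical links to speed up consensus at no cost in privacy. The definition was developed further in [4], [5].

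The closest earlier work is [3]. Mo and Murray identified a space of linear combinations of the data that is necessarily disclosed to each node, and characterized when it contains an individual state. Rezazadeh and Kia [6] obtained a continuous-time counterpart, and El Mrini, Cyffers and Bellet [7] studied exact reconstruction in noiseless gossip. Statistical leakage was quantified in [8], [9] for different protocols, which exchange secrets along edges. To our knowledge, no earlier result bounds the accuracy of approximate recovery under zero-sum noise uniformly over topologies.

The obstacle to such a bound is slow mixing. Distant data can interfere with the attacker's observations with arbitrarily large variance. We show that, around a typical node, this interference occupies very few directions, and the attacker can discard them.

There are three contributions, all for uncorrelated data with a common mean and bounded variance. First, we prove a lower bound on the average disclosure probability for every connected network with fixed, known, symmetric weights and every node-wise zero-sum noise. Second, we construct regular networks showing that the resulting degree limit, of order $\log\log n$, is attained. Third, we give an attack on well-connected regular networks that uses no topology information and contradicts the privacy theorem of [1] under its own assumptions.

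Section II sets up the problem, Section III states the results, and Section IV discusses their limits. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge3$ nodes and maximum degree $\Delta$. Write $N_i$ for the neighbors of $i$, and $\bar N_i=N_i\cup\{i\}$.

The weight matrix $W$ is fixed, symmetric and stochastic, with $w_{ij}>0$ exactly when $j\in\bar N_i$. Let $1/\Lambda$ be its smallest positive entry, so $\Lambda\ge\Delta+1\ge3$. The Metropolis weights used in [1] are $w_{ij}=1/(1+\max\{|N_i|,|N_j|\})$ for $j\in N_i$. They have $\Lambda=\Delta+1$.

Put $L=I-W$, with pseudoinverse $L^\dagger$, and $J=\mathbf 1\mathbf 1^T/n$. We write $e_j$ for a coordinate vector, $\nabla_{ij}f=f_j-f_i$, and $\|\cdot\|$ for the Euclidean or spectral norm.

The data are $x=x(0)$, with average $\bar x$. At iteration $k$, node $v$ sends $x_v^+(k)$ to all its neighbors, where
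$$x^+(k)=x(k)+\theta(k),\qquad x(k+1)=Wx^+(k). \tag{1}$$
The noise is *node-wise zero-sum* if, almost surely,
$$\sum_{k\ge0}\theta_v(k)=0\quad\text{for every }v\in V. \tag{2}$$
It may otherwise be arbitrary. In particular, it may be unbounded and may depend on the data and on past messages.

SCDA satisfies (2). It takes $\theta(0)=\delta(0)$ and $\theta(k)=\delta(k)-\delta(k-1)$, with $|\delta_v(k)|\le\alpha\rho^{k+1}/2$ and $0<\rho<1$. In *uniform SCDA*, the $\delta_v(k)$ are uniform on these intervals, and independent of each other and of the data.

Throughout, the data are pairwise uncorrelated, with a common mean and variances at most $s^2$. This includes the independent uniform data considered in [1].

### B. Problem Formulation

As in [1], the information set $\mathcal I_i$ contains all states and messages of node $i$ and all messages of its neighbors. For $j\in N_i$, the disclosure probability is
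$$\sigma_{ij}(\epsilon)=\sup_{\hat x_j}\Pr\{|\hat x_j(\mathcal I_i)-x_j|\le\epsilon\}.$$
The estimator may depend on $W$. Section III-D treats an attacker who does not know $W$.

To average over pairs, choose the target $j$ uniformly. Then choose the attacker $i\in N_j$ with probability $q_{ij}=w_{ij}/L_{jj}$. Define
$$\langle f\rangle=\frac1n\sum_i\sum_{j\in N_i}q_{ij}f_{ij},\qquad
\kappa_i^2=\sum_{j\in N_i}q_{ij}^2,\qquad
\frac1{d_*}=\frac1n\sum_i\kappa_i^2 .$$
We call $d_*$ the *effective degree*. It is at most $\Delta$. For Metropolis weights and minimum degree $d$, it is at least $d(d+1)/(\Delta+1)$. On a $d$-regular graph with Metropolis weights, $d_*=d$ and $\langle\cdot\rangle$ is the uniform average over ordered neighbor pairs.

An $(\epsilon,\sigma)$-data-private algorithm must have $\sigma\ge\langle\sigma(\epsilon)\rangle$. We ask how small this average can be made by choosing both the noise and the topology.

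## III. Privacy Limits of Zero-sum Noise

### A. Information Available to a Neighbor

Let
$$\mathcal D_i=\operatorname{span}\{\mathbf 1,\ L^\dagger(e_j-e_i):j\in N_i\}.$$
Its orthogonal complement is $\{LU:U=0\text{ on }\bar N_i\}$. In particular, $e_i\in\mathcal D_i$. Let $Q_i$ be the orthogonal projector onto $\mathcal D_i$, put $P_i=I-Q_i$, and define
$$\tau_{ij}=\|P_ie_j\|=\max\{(LU)_j:\ U=0\text{ on }\bar N_i,\ \|LU\|\le1\}. \tag{3}$$

The next lemma shows that $\tau_{ij}\in[0,1]$ measures the uncertainty that noise can preserve. It is a statistical form of the disclosed-space principle of [3], and a similar summation of messages appears in [6]. The new results are the bounds on $\tau$ that follow it.

**Lemma 3.1.**

(a) *Under (2), $x(k)\to\bar x\mathbf 1$. With $h=L^\dagger x$,*
$$\sum_{k\ge0}\bigl(x_j^+(k)-x_i^+(k)\bigr)=\nabla_{ij}h. \tag{4}$$
*Node $i$ can estimate $x_j$ with root-mean-square error at most $s\tau_{ij}$, and $\sigma_{ij}(\epsilon)\ge1-s\tau_{ij}/\epsilon$.*

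(b) *For i.i.d. Gaussian data of variance $s^2$ and uniform SCDA with fixed $\rho$,*
$$\lim_{\alpha\to\infty}\sigma_{ij}(\epsilon)=\Pr\{s\tau_{ij}|Z|\le\epsilon\},\qquad Z\sim N(0,1).$$

The proof is in Appendix A.

### B. Disclosure on Every Network

**Theorem 3.2.** *There is an absolute constant $C$ such that every network of Section II satisfies*
$$\langle\tau\rangle\le C\sqrt{\frac{\ln\Lambda+\ln\ln n}{d_*}}. \tag{5}$$
*Moreover, regardless of $\Lambda$,*
$$\langle\tau\rangle\le13\sqrt{\frac{\ln(2n)}{d_*}}. \tag{6}$$
*For every node-wise zero-sum noise, $\langle\sigma(\epsilon)\rangle\ge1-s\langle\tau\rangle/\epsilon$.*

No expansion or mixing assumption is needed. The proof, in Appendix B, splits $h=\sum_k(W^k-J)x$ into an initial block and $O(\log\log n)$ blocks of iterations $[t,t^2)$. Around a typical node, each later block lies close to a space of bounded dimension.

**Remark 3.3.** The dimension bound comes from examining a function at its local maxima after subtracting a suitable offset. This is a probabilistic version of the contact-point idea in the Alexandrov–Bakelman–Pucci principle [10, Sec. 9.1]. It was suggested by Serre's determinant inequality for tensors supported on graphs [11]. Neither result is used in the proof.

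### C. Private Networks of the Largest Degree

The term $\ln\ln n$ in (5) is necessary.

**Theorem 3.4.** *There is an absolute constant $C'$ with the following property. For every integer $r\ge3$ and every positive multiple $d$ of $4r$, there is a connected $d$-regular graph with at most $d\,2^{2^{C'r}}$ nodes on which, with Metropolis weights,*
$$\tau_{ij}\ge\sqrt{\frac r{2d}}$$
*for all but a fraction $C'/r$ of the ordered neighbor pairs.*

The construction, in Appendix C, nests $r$ long cycles. Each cycle drives a large unknown flow through a different pair of nodes in the attacker's neighborhood.

**Corollary 3.5.** *Consider connected $d$-regular networks with Metropolis weights, and fix $\epsilon,s>0$.*

(a) *If $n\to\infty$ and $d/\ln\ln n\to\infty$, then $\langle\sigma(\epsilon)\rangle\to1$, uniformly over topologies and node-wise zero-sum noises.*

(b) *There are networks with $n\to\infty$ and $d=\Omega(\ln\ln n)$ on which, for i.i.d. Gaussian data of variance $s^2$, uniform SCDA with sufficiently large $\alpha$ has $\sigma_{ij}(\epsilon)\le3\epsilon/s$ for all but an $O(1/d)$ fraction of neighbor pairs.*

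(c) *If $d$ is a sufficiently large power of two and $N\ge2^d$, the maximum of $\langle\tau\rangle$ over networks with at most $N$ nodes is*
$$\Theta\Bigl(\min\bigl\{1,\sqrt{(\ln\ln N)/d}\bigr\}\Bigr).$$

*Proof.* Part (a) and the upper bound in (c) follow from Theorem 3.2 and $\tau_{ij}\le1$.

For (b), take $d=4r$ in Theorem 3.4. Then $\tau_{ij}\ge1/\sqrt8$ for the nonexceptional pairs, and the limit in Lemma 3.1(b) is at most $(4/\sqrt\pi)\epsilon/s<3\epsilon/s$.

For the lower bound in (c), take the largest power of two $r$ with $r\le d/4$ and $2^{2^{C'r}}\le\sqrt N$. ∎

### D. Disclosure without Topology Knowledge

In [1], nodes do not know the full topology. On well-connected regular networks, they do not need it.

**Theorem 3.6.** *Let $G$ be $d$-regular with Metropolis weights, and let $\gamma$ be the smallest positive eigenvalue of $L$. For every node-wise zero-sum noise, the estimator*
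$$\hat x_{ij}=x_i(0)+\sum_{k\ge0}\bigl(x_j^+(k)-x_i^+(k)\bigr) \tag{7}$$
*satisfies $\langle \mathbb E(\hat x_{ij}-x_j)^2\rangle\le2s^2/(\gamma d)$.*

The proof is in Appendix D.

**Remark 3.7.** Take the complete bipartite graph $K_{d,d}$ with $d\ge2$, and independent data uniform on $[-M,M]$. An attacker hears none of the target's other neighbors. If $\epsilon\ll\alpha\rho\ll M$, the assumption on prior information in [1] also holds. The privacy theorem of [1] then gives $\sigma=2\epsilon/(\alpha\rho)$ for uniform SCDA, for every $d$.

Here $\gamma=d/(d+1)$ and $s^2=M^2/3$. By symmetry and Chebyshev's inequality, (7) is $\epsilon$-accurate for each pair with probability at least $1-M^2/(d\epsilon^2)$, which tends to one. The stated formula is therefore false.

Its proof treats a weighted sum of unheard messages as unpredictable because it contains an unknown term. That sum is an average, however, and it concentrates. The convergence results of [1] are unaffected.

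## IV. Conclusions and Further Discussions

Against neighbors who know the weights, node-wise zero-sum noise can protect most pairs in a regular Metropolis network only up to degree of order $\log\log n$. Beyond that degree, no choice of topology, noise distribution, amplitude or decay rate prevents disclosure of uncorrelated data with a common mean and bounded variance.

Several questions remain. The constant in (5) is large, so (6) and Theorem 3.6 are more useful numerically. We do not know whether the term $\ln\Lambda$ is needed. Our construction leaves a vanishing fraction of pairs without a guarantee, and we have not optimized its noise amplitude. Finally, the bounds do not cover secret or time-varying weights, or noise that cancels between different nodes, as in [5], [8], [9].

## Appendix A: The Proof of Lemma 3.1

(a) The average of $x(k)$ tends to $\bar x$ by (2). Its component orthogonal to $\mathbf 1$ tends to zero because $\|W-J\|<1$ and $\theta(k)\to0$.

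By (1), $Lx^+(k)=x(k)-x(k+1)+\theta(k)$. Hence
$$L\sum_{k<K}x^+(k)\longrightarrow x-\bar x\mathbf 1 .$$
Multiplying by $(e_j-e_i)^TL^\dagger$ gives (4).

Node $i$ thus knows $\bar x$ and every $\nabla_{ij}h$ with $j\in N_i$, so it knows $Q_ix$. The estimate $(Q_ix)_j$ has error $-(P_ix)_j$. This has mean zero, since $P_i\mathbf 1=0$, and variance at most $s^2\tau_{ij}^2$. Markov's inequality finishes the proof.

(b) Write $P_ix=LU$, where $U$ is linear in $x$ and vanishes on $\bar N_i$. Replace $(x,\delta(0))$ by $(Q_ix,\delta(0)-WU)$. This changes $x^+(0)$ by $-U$, $x(1)$ by $-WU$, and $\theta(1)$ by $WU$. All later messages are unchanged. Since $(LU)_i=(WU)_i=0$, the information set $\mathcal I_i$ is unchanged.

Given $x$, the laws of $\delta(0)-WU$ and $\delta(0)$ are within total variation distance $\|WU\|_1/(\alpha\rho)$. Up to an error $\mathbb E\|WU\|_1/(\alpha\rho)\to0$, any estimator therefore does no better than one based on $Q_ix$ and independent noise.

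These variables are independent of $(P_ix)_j\sim N(0,s^2\tau_{ij}^2)$. Such an estimator succeeds with probability at most $\Pr\{s\tau_{ij}|Z|\le\epsilon\}$. The estimator in (a) attains this value. ∎

## Appendix B: The Proof of Theorem 3.2

The last assertion follows from Lemma 3.1. Since $\tau$ depends only on $W$, we may prove (5) and (6) using any convenient data. In this appendix, $x$ and $\xi$ are independent standard Gaussian vectors.

We use Gaussian concentration [12, Thm. 5.5]: a $\kappa$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2\kappa^2/2}$ for all real $u$.

Also, if $\mathbb Ee^{uZ}\le e^{u^2\kappa^2/2}$ for all $u>0$ and $\Pr(A)\ge e^{-\lambda^2/2}$, then
$$\mathbb E[Z\mid A]\le\lambda\kappa. \tag{8}$$
Indeed, Jensen's inequality gives $u\,\mathbb E[Z\mid A]\le(u^2\kappa^2+\lambda^2)/2$, and we optimize over $u$.

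### Three lemmas

**Lemma B.1.** *Let $\psi\in\mathbb R^V$ be a centered Gaussian vector with nonsingular covariance. Suppose that $D\ge\Delta$ and that each coordinate has correlation above $1/2$ with at most $D$ coordinates, including itself. Put $\lambda=\sqrt{26\ln(2D)}$.*

*There are a deterministic $\phi\in\mathbb R^V$ and events $A_i$, with $\Pr(A_i)\ge(2D)^{-13}=e^{-\lambda^2/2}$, such that the numbers*
$$m_i=\mathbb E\Bigl[\sum_{j\in N_i}w_{ij}|\nabla_{ij}(\psi-\phi)|\ \Big|\ A_i\Bigr]$$
*satisfy $\sum_im_i\le\lambda\sum_i\operatorname{sd}((L\psi)_i)$, where $\operatorname{sd}$ denotes standard deviation.*

*Proof.* Let $\bar\Phi$ be the standard Gaussian tail, and set
$$t=\sqrt{6\ln(2D^2)},\qquad\beta=\bar\Phi(t),\qquad p=\frac\beta{4D}.$$
From $(t+u)^2\le2t^2+2u^2$ we get $\beta\ge e^{-t^2}/3$, so $p\ge(2D)^{-13}$.

If standard Gaussians $X,Y$ are jointly Gaussian with correlation at most $1/2$, then $\operatorname{Var}(X+Y)\le3$. Since $e^{u^2/2}\bar\Phi(u)$ decreases,
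$$\Pr\{X>t,\ Y>t\}\le\bar\Phi(2t/\sqrt3)\le e^{-t^2/6}\beta=\frac\beta{2D^2}. \tag{9}$$

For an offset $\phi$, let $A_i$ be the event that $\psi-\phi$ has a positive local maximum at $i$:
$$\psi_i>\phi_i,\qquad\psi_i-\phi_i\ge\psi_j-\phi_j\quad(j\in N_i).$$
Its probability $p_i(\phi)$ is continuous in $\phi$ and nondecreasing in each $\phi_v$ with $v\ne i$. The set
$$\{\phi:\ \phi_v\ge t\operatorname{sd}(\psi_v)\text{ and }p_v(\phi)\le p\text{ for all }v\}$$
is nonempty, closed and bounded below. Choose $\phi$ in it minimizing $\sum_v\phi_v$.

Suppose that $\phi_i=t\operatorname{sd}(\psi_i)$ for some $i$, so that $\Pr\{\psi_i>\phi_i\}=\beta$. Let $S$ be the set of nodes whose correlation with $i$ exceeds $1/2$. When $\psi_i>\phi_i$, start at $i$ and move to a neighbor with larger $\psi-\phi$ for as long as possible. There are two cases.

- The walk stays in $S$. It then ends at a positive local maximum in $S$, which has probability at most $Dp=\beta/4$.
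- The walk leaves $S$. It first does so at one of at most $D^2$ nodes $v$, and $\psi_v>\phi_v$ there. By (9), this has probability at most $\beta/2$.

Thus $\beta\le3\beta/4$, a contradiction. So $\phi_i>t\operatorname{sd}(\psi_i)$ for every $i$. If some $p_i(\phi)<p$, we could lower $\phi_i$ slightly and remain in the set. Hence $p_i(\phi)=p$ for every $i$.

On $A_i$, all the differences $\nabla_{ij}(\psi-\phi)$ are nonpositive, so
$$\sum_{j\in N_i}w_{ij}|\nabla_{ij}(\psi-\phi)|=(L\psi)_i-(L\phi)_i .$$
Apply (8) and sum over $i$. The offset disappears because $\sum_i(L\phi)_i=0$. ∎

**Lemma B.2.** *Let $Q$ be an orthogonal projector, let $c_j$ be affine functions of $(Qx,\xi)$, and let $\Pr(A)\ge e^{-\lambda^2/2}$. Then*
$$\sqrt{\frac2\pi}\sum_{j\in N_i}q_{ij}\|(I-Q)e_j\|
\le\mathbb E\Bigl[\sum_{j\in N_i}q_{ij}|x_j-c_j|\ \Big|\ A\Bigr]+\lambda\kappa_i .$$

*Proof.* Denote the left side by $\mu$ and the random sum by $Y$. Given $(Qx,\xi)$, the variable $x_j-c_j$ is Gaussian with standard deviation $\|(I-Q)e_j\|$. The conditional mean of $Y$ is therefore at least $\mu$.

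Moreover, $Y$ is $\kappa_i$-Lipschitz in $(I-Q)x$. Gaussian concentration gives $\mathbb Ee^{u(\mu-Y)}\le e^{u^2\kappa_i^2/2}$ for $u>0$. Apply (8). ∎

**Lemma B.3.** *If $t\ge\Lambda^8$, then $\|(W^t-J)e_i\|\le2t^{-1/8}$. If $t\ge(\Lambda n^2)^2$, then $\sum_{k\ge t}\|W^k-J\|\le1/\Lambda$.*

*Proof.* These are standard path estimates. The eigenvalues $\zeta$ of $W$ lie in $[-1+2/\Lambda,1]$, where $(1-\zeta)\zeta^{2t}\le\Lambda/(2t)$. Thus $g=(W^t-J)e_i$ satisfies
$$\sum_{\{u,v\}\in E}(g_u-g_v)^2\le\Lambda g^TLg\le\frac{\Lambda^2}{2t}.$$

Let $a=\|g\|_\infty$, and assume $a>0$. Since $g$ sums to zero, there is a simple path from a maximizer of $|g|$ along which $g$ changes by at least $a/2$. Stop when this first happens. All earlier nodes have $|g|>a/2$, and $\|g\|_1\le2$, so the path has at most $4/a$ edges.

Cauchy–Schwarz gives $a^3\le8\Lambda^2/t\le8t^{-3/4}$. Hence $\|g\|^2\le2a\le4t^{-1/4}$.

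A unit vector $g\perp\mathbf 1$ changes by at least $n^{-1/2}$ along some path with fewer than $n$ edges. So $g^TLg\ge1/y$, where $y=\Lambda n^2$, and $\|W-J\|\le1-1/y$. For $t\ge y^2$, the tail sum is at most $ye^{-y}\le1/\Lambda$. ∎

Below, $\mathsf D$ is the diagonal part of $L$. We use
$$(L\mathsf D^{-1}f)_i=f_i-\sum_{j\in N_i}q_{ij}f_j,\qquad\frac1n\sum_i\kappa_i\le d_*^{-1/2}. \tag{10}$$

### Proof of (6)

Put $\tilde x=x-\bar x\mathbf 1$ and $\psi=h-\mathsf D^{-1}\tilde x+\eta\xi$, with $\eta>0$. By (10), $\operatorname{sd}((L\psi)_i)\le\kappa_i+2\eta$. Apply Lemma B.1 with $D=n$. The quantities
$$c_j=x_j+L_{jj}\nabla_{ij}(\psi-\phi)
=\bar x+L_{jj}\bigl(\nabla_{ij}(h+\eta\xi-\phi)+\tilde x_i/L_{ii}\bigr)$$
are affine in $(Q_ix,\xi)$. Lemma B.2 gives
$$\sqrt{2/\pi}\sum_jq_{ij}\tau_{ij}\le m_i+\lambda\kappa_i.$$
Average over $i$ and let $\eta\to0$. We obtain $\langle\tau\rangle\le\sqrt{52\pi\ln(2n)/d_*}$, and $52\pi<13^2$.

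### Proof of (5)

*Step 1: Blocks.* Let $K$ be a sufficiently large absolute integer. Set $t_1=\Lambda^K$ and $t_{b+1}=t_b^2$. Let $B\ge1$ be the first index with $t_B\ge(\Lambda n^2)^2$. Then $B\le1+\lceil\log_2\log_2n\rceil$. Define
$$M_0=\sum_{0\le k<t_1}W^k-\mathsf D^{-1},\qquad
M_b=\sum_{t_b\le k<t_{b+1}}W^k\quad(1\le b<B).$$

For $0\le b<B$, write $T=t_{b+1}$ and $\psi^b=M_bx+\xi/T$. The symmetric matrix $M_b$ has absolute row sums at most $2T$. So the covariance $M_b^2+T^{-2}I$ has absolute row sums at most $5T^2$ and diagonal entries at least $T^{-2}$.

Lemma B.1 therefore applies with $D=10T^4$. It gives $\phi^b$, $A_i^b$, $m_i^b$ and $\lambda_b$, with
$$\Pr(A_i^b)\ge T^{-65},\qquad\lambda_b\le\sqrt{130\ln T}.$$

*Step 2: Each later block has bounded approximate rank.* Let $b\ge1$ and $t=t_b$, so $T=t^2$. Since $LM_b=W^t-W^T$, Lemma B.3 gives $\operatorname{sd}((L\psi^b)_i)\le6t^{-1/8}$. For large $K$,
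$$\frac1n\sum_i\Lambda m_i^b\le6\Lambda t^{-1/8}\sqrt{260\ln t}\le t^{-1/10}.$$
Call $i$ *good* if $\Lambda m_i^b\le t_b^{-1/20}$ for all $1\le b<B$. The other nodes form a fraction at most $\sum_bt_b^{-1/20}\le\Lambda^{-2}$. They contribute at most $1/\Lambda$ to $\langle\tau\rangle$.

Fix a good node $i$, and let $g=(\nabla_{ij}(\psi^b-\phi^b))_{j\in N_i}$. Then $\mathbb E[\|g\|\mid A_i^b]\le t^{-1/20}$, so
$$\Pr\{\|g\|\le2t^{-1/20}\}\ge\tfrac12t^{-130}\ge t^{-131}.$$
Suppose that $\operatorname{Cov}(g)$ has $\nu$ eigenvalues above $t^{-1/20}$. Bounding the Gaussian density in these $\nu$ directions shows that the same probability is at most
$$(2t^{-1/40})^\nu\le t^{-\nu/80}.$$
Hence $\nu\le\nu_0:=80\cdot131$.

Let $F_b$ have rows $(e_j-e_i)^TM_b$, for $j\in N_i$. Since $F_bF_b^T\preceq\operatorname{Cov}(g)$, the matrix $F_b$ is within $t_b^{-1/40}$, in spectral norm, of a matrix of rank at most $\nu_0$.

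Now sum the blocks of $L^\dagger=\sum_{k\ge0}(W^k-J)$, using Lemma B.3 for the tail. This gives
$$\nabla_{ij}h=\frac{x_j}{L_{jj}}-\frac{x_i}{L_{ii}}+\nabla_{ij}(M_0x)+a_j^Tx+y_j^Tx
\qquad(j\in N_i). \tag{11}$$
Here the deterministic vectors $a_j$ lie in a common space $\mathcal E_i$ of dimension at most $\nu_0B$, and
$$\|y_j\|\le\sum_bt_b^{-1/40}+\sqrt2/\Lambda\le3/\Lambda.$$

*Step 3: Removing these directions.* Let $Q'$ be the orthogonal projector onto $\mathcal D_i+\mathcal E_i$, and put $P'=I-Q'$. By (11),
$$c_j=x_j+L_{jj}\bigl(\nabla_{ij}(\psi^0-\phi^0)+y_j^Tx\bigr)$$
is affine in $(Q'x,\xi)$. Gaussian concentration and (8) give $\mathbb E[|y_j^Tx|\mid A_i^0]\le3(1+\lambda_0)/\Lambda$. By Lemma B.2,
$$\sqrt{\frac2\pi}\sum_jq_{ij}\|P'e_j\|\le m_i^0+\frac{3(1+\lambda_0)}\Lambda+\lambda_0\kappa_i. \tag{12}$$
The matrix $P_i-P'$ is an orthogonal projector of rank at most $\nu_0B$. By Cauchy–Schwarz,
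$$\sum_jq_{ij}\|(P_i-P')e_j\|\le\kappa_i\sqrt{\nu_0B}. \tag{13}$$

Finally, (10) gives $(LM_0x)_i=\sum_jq_{ij}x_j-(W^{t_1}x)_i$. Lemmas B.1 and B.3, together with $d_*\le\min\{n,\Lambda\}$, yield
$$\frac1n\sum_im_i^0\le\lambda_0\bigl(d_*^{-1/2}+n^{-1/2}+4/\Lambda\bigr)\le6\lambda_0d_*^{-1/2}.$$
Combine (12) and (13), sum over the good nodes, and add the contribution of the others. We obtain
$$\langle\tau\rangle=O\bigl((\lambda_0+\sqrt B)/\sqrt{d_*}\bigr).$$
Since $\lambda_0^2=O(\ln\Lambda)$, this proves (5). ∎

## Appendix C: The Proof of Theorem 3.4

Let $(\mathcal LU)(v)=\sum_{v'\sim v}(U(v)-U(v'))$ be the combinatorial Laplacian. On a $d$-regular graph with Metropolis weights, $L=\mathcal L/(d+1)$. By (3), we need functions $U$ that vanish on $\bar N_i$ and make the ratio $|(\mathcal LU)(j)|/\|\mathcal LU\|$ large. We first build an irregular graph with such functions and then make it regular.

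*Step 1: Distributors.* Let $\ell=2^{m+1}$, with $m\ge2$. The *level* of a nonzero $u\in\mathbb Z_\ell$ is the largest $p$ such that $2^p$ divides $u$.

A distributor has nodes $(p,u)$, where $1\le p\le m$ and $u\in\mathbb Z_\ell$. We call $u$ the *position*. The edges $(p,u)\sim(p,u+1)$ form $m$ rings. There is also an edge $(p,u)\sim(p+1,u)$ whenever $p<m$ and $u$ has level $p$. The input is $(m,2^m)$, and the outputs are the $2^m$ nodes $(1,u)$ with $u$ odd.

There is a function $g$, constant on the outputs, such that
$$\mathcal Lg=e_{\rm input}-2^{-m}\sum_{v\ \rm output}e_v. \tag{14}$$
To obtain it, send a unit current into the input. On ring $p$, current arriving at a position $u$ of level $p$ splits equally and travels to $u\pm2^{p-1}$. It then descends to ring $p-1$, or exits if $p=1$.

The edges carrying current form a tree, and edges at equal depth carry equal current. The current thus has a potential depending only on depth. Every other edge lies on an arc of some ring $p$ joining two positions of level $p-1$. These have equal potential, so we extend $g$ constantly along the arc.

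*Step 2: The graphs $G_0,\dots,G_r$.* Every node will have a label $(c,\pm)$, where $c\in\{1,\dots,r\}$ is its *channel*.

For each label, take a complete $(2r-1)$-ary tree of depth three. At each leaf position, join the $2r$ corresponding leaves into a clique, called a *cell*. This is $G_0$. The roots are its *ports* $\pi_c^\pm$.

Given $G_{t-1}$, with $n_{t-1}$ nodes, let $\ell=2^{m+1}$ be the power of two in $[n_{t-1}^7,2n_{t-1}^7)$. Form $G_t$ as follows.

1. Take one copy of $G_{t-1}$ for each odd $u\in\mathbb Z_\ell$.
2. Join $\pi_t^+$ in copy $u$ to $\pi_t^-$ in copy $u+2$.
3. For each label $(c,\pm)$ with $c>t$, add a distributor with that label. Join its output $(1,u)$ to $\pi_c^\pm$ in copy $u$. Its input is the new port $\pi_c^\pm$.

A copy of $G_t$ meets the rest of $G_r$ only through its ports. In $G_r$, tree nodes have degree $2r$, and distributor nodes have degree two or three.

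We have $n_0=\Theta(r^4)$ and $n_0\ge250r\ge750$. At stage $t$,
$$m\le7\log_2n_{t-1},\qquad n_{t-1}^2\le n_t\le2^m(n_{t-1}+4rm)\le n_{t-1}^9. \tag{15}$$

*Step 3: Currents confined to one channel.* Let $z_t$ be the number of cell nodes in $G_t$. For each $c>t$, there is a function $f$ on $G_t$ such that:

- $\mathcal Lf=e_{\pi_c^+}-e_{\pi_c^-}$ and $f(\pi_c^-)=-f(\pi_c^+)$;
- $f=0$ outside channel $c$;
- $f=\pm1/z_t$ at each cell node labeled $(c,\pm)$.

In $G_0$, split a unit current equally down tree $(c,+)$ and collect it symmetrically in tree $(c,-)$. The leaf values $\pm1/z_0$ carry the required current $2r/z_0$ across each cell. Their effects cancel at all other cell nodes.

For the induction step, use $2^{-m}f$ on every copy. On the two new distributors of channel $c$, use $\pm(g+\text{constant})$, with output values $\pm2^{-m}(f(\pi_c^+)+1)$. Use zero on the other new distributors. By (14), the currents balance at the outputs and at the old ports. Since $z_t=2^mz_{t-1}$, all three properties hold.

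*Step 4: Test functions.* Fix a cell of $G_r$ and a channel $t$. Let $j^+,j^-$ be the cell's two nodes in that channel, and let $i$ be any other node of the cell.

The cell lies in a copy of $G_t$, and within it in the copy of $G_{t-1}$ with some index $u_0$. Let $f$ be the function of Step 3 for channel $t$ on $G_{t-1}$. The number $R=2f(\pi_t^+)$ is the effective resistance between the two ports, so $0<R\le n_{t-1}-1$. Put
$$F(u)=\frac\ell{2\pi}\sin\frac{2\pi(u-u_0)}\ell .$$
Define $U_0$ on $G_r$ by
$$U_0=\begin{cases}
F(u)+\dfrac{2F'(u)}{1+R}\,f&\text{on copy }u\text{ of }G_{t-1},\\[4pt]
F(u)&\text{at position }u\text{ of a distributor added at stage }t,\\
F(2^m)&\text{outside this copy of }G_t.
\end{cases}$$

The function $U_0$ has equal values at both ends of every edge attaching one of these distributors. Hence $\mathcal LU_0$ vanishes except on these distributors and at the ports $\pi_t^\pm$ of the copies.

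On the distributors, $\mathcal LU_0$ is a second difference of $F$, of absolute value at most $2\pi/\ell$. At $\pi_t^\pm$ in copy $u$, it equals
$$\bigl[F(u)\pm2F'(u)-F(u\pm2)\bigr]\pm\frac R{1+R}\bigl[F'(u\pm2)-F'(u)\bigr].$$
Since $|F''|\le2\pi/\ell$, this has absolute value at most $8\pi/\ell$. There are at most $3rm\ell$ nonzero entries, so
$$\|\mathcal LU_0\|\le44\sqrt{rm/\ell}.$$

Put $U_1=\frac12(1+R)z_{t-1}U_0$. The set $\bar N_i$ consists of the cell and the parent of $i$. On this set, $U_1=e_{j^+}-e_{j^-}$. Moreover,
$$\|\mathcal LU_1\|\le22\,n_{t-1}^2\sqrt{rm/\ell}\le22/\sqrt{n_{t-1}}\le1 .$$

Thus $U=e_{j^+}-e_{j^-}-U_1$ vanishes on $\bar N_i$. The vector $\mathcal L(e_{j^+}-e_{j^-})$ equals $\pm(2r+1)$ at $j^\pm$, equals $\mp1$ at their parents, and vanishes elsewhere. For $r\ge3$,
$$\frac{|(\mathcal LU)(j^\pm)|}{\|\mathcal LU\|}\ge\frac{2r}{\sqrt{2(2r+1)^2+2}+1}\ge\frac12. \tag{16}$$

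*Step 5: Making the graph regular.* A *$b$-fold blow-up* replaces each node by $b$ nonadjacent twins and each edge by a complete bipartite graph. Give every twin the original value of $U$. The lifted function still vanishes on the closed neighborhood of each twin of $i$, and the ratio in (16) is divided by $\sqrt b$.

First take a twofold blow-up. Tree nodes now have degree $4r$. Each distributor node $v$ falls short of $4r$ by an even number $2a\le4r$.

For each such $v$, take a new clique $K_{4r+1}$, delete $a$ disjoint edges, and join their endpoints to $v$. The graph is now connected and $4r$-regular. Extend $U$ by the constant $U(v)$ on the added nodes. This leaves the ratio and the neighborhoods of cell nodes unchanged.

Finally, take a $d/(4r)$-fold blow-up. The result is $d$-regular, and every pair arising from (16) has
$$\tau_{ij}\ge\frac12\sqrt{\frac{2r}d}=\sqrt{\frac r{2d}}.$$

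*Step 6: Counting.* By (15), $n_r\le n_0^{9^r}$. The final graph has at most $3dn_r\le d\,2^{2^{C'r}}$ nodes.

The fraction of distributor nodes in $G_r$ is at most
$$\sum_{t\ge1}\frac{28r\log_2n_{t-1}}{n_{t-1}}=O(r^{-2}).$$
Together with the added cliques, they form an $O(1/r)$ fraction of the final graph. The nonleaf tree nodes also form an $O(1/r)$ fraction. For each cell node, (16) covers $2r-2$ of its $2r$ neighbors in $G_r$, and blow-ups preserve this proportion. Only an $O(1/r)$ fraction of ordered neighbor pairs remains. ∎

## Appendix D: The Proof of Theorem 3.6

By (4) and $h=x-\bar x\mathbf 1+Wh$, the error of (7) is $\nabla_{ij}(Wh)$. Every positive entry of $W$ equals $1/(d+1)$, so $\operatorname{tr}W^2=n/(d+1)$. Since $L^\dagger\mathbf 1=0$ and $\operatorname{Cov}(x)\preceq s^2I$,
$$\begin{aligned}
\sum_i\sum_{j\in N_i}\mathbb E(\hat x_{ij}-x_j)^2
&=2(d+1)\,\mathbb E\bigl[(Wh)^TL(Wh)\bigr]\\
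&\le2(d+1)s^2\operatorname{tr}(W^2L^\dagger)\le\frac{2ns^2}\gamma .
\end{aligned}$$
Divide by the number $nd$ of ordered neighbor pairs. ∎
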